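# Regret Bounds for Encouragement Rules without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short, self-contained proof of the regret bound of Liu (2022) for Empirical Welfare Maximization (EWM) over binary encouragement rules. The original proof imports a maximal inequality that rests on covering numbers and chaining. I instead reveal the decisions of the estimated rule one individual at a time, taking the least predictable decision first. Two elementary entropy inequalities, the Sauer–Shelah count, and the Cauchy–Schwarz inequality then deliver the $n^{-1/2}$ term with no logarithmic loss. The resulting bound holds at every sample size and has explicit constants.

## 1 Introduction

A policymaker who cannot mandate a treatment can often move an instrument, such as a price, that affects take-up. Liu (2022) studies how to target such interventions. That paper expresses welfare through the marginal treatment effect (MTE) and then proves its main guarantee, Theorem 2: over a policy class of finite VC-dimension, the expected regret of the plug-in EWM rule is
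$$O(\psi_n^{-1}\vee\phi_n^{-1}\vee n^{-1/2}),$$
where $\psi_n^{-1}$ and $\phi_n^{-1}$ are the rates of two first-stage estimators. This note reproves both results. The welfare formula is a short calculation, so the contribution lies in the regret bound.

The hard part of that bound is the term $n^{-1/2}$, because a union bound gives only $\sqrt{\log n/n}$. Liu obtains it by citing Lemmas A.1 and A.4 in the supplement to Kitagawa and Tetenov (2018). Written out in full, the shortest earlier route that I know has five steps:

1. symmetrization;
2. the Sauer–Shelah count;
3. a bound on covering numbers, obtained by sampling coordinates at random;
4. a maximal inequality for finite classes;
5. chaining along a sequence of nets.

I keep the first two steps and replace the other three by one short argument. The decisions of the estimated rule are revealed in a greedy order. The entropy of the decisions already revealed limits what they say about the sampling noise. The entropy of the *next* decision limits the variance left in *all* the others. A weighted Cauchy–Schwarz inequality combines these two facts.

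The argument needs no metric on the policy class, no nets, and no union bound. It also needs no measurability condition on suprema, and it gives the sampling term the constant 9. Everything beyond basic properties of conditional expectation and Shannon entropy is proved below.

**Related Literature**: This note draws on three bodies of work.

First, the model, the estimator, and the two theorems are those of Liu (2022). They build on the MTE framework of Heckman and Vytlacil (2005) and the EWM method of Kitagawa and Tetenov (2018), which Sasaki and Ura (2020) combined for mandatory treatment rules.

Second, the logarithm-free rate for VC classes goes back to the covering bound of Dudley (1978), sharpened by Haussler (1995). Devroye and Lugosi (2001) and Vershynin (2018, Section 8.3) give textbook accounts. Csikós and Mustafa (2020) give an elementary treatment that retains packings and chaining, and Hanneke and Shaeiri (2026) give a new proof of a Haussler-type packing bound.

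Third, the individual tools I use are known.

- Bounding selection bias by information is due to Russo and Zou (2016), and my form of symmetrization is that of Steinke and Zakynthinou (2020).
- Inequality (B.1) is the level-one inequality (Talagrand, 1996; Chang, 2002).
- Inequality (B.2) is a greedy form of the conditioning idea of Montanari (2008) and Raghavendra and Tan (2012). Conditional variances of coordinates also drive the proof in Haussler (1995).

The closest arguments are the chained information bounds of Asadi, Abbe, and Verdú (2018) and Zhou, Tian, and Liu (2022). The latter recover the VC rate, but take the covering bound as an input. Zou (2026) uses conditional means of a maximizer, as I do, along a filtration built from covers at dyadic scales. My martingale decomposition plays the role of their chains. The step I have not seen elsewhere is to let the greedily ordered decisions generate the filtration, so that a single entropy sequence controls both factors and covers are never needed.

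**Organization**: Section 2 describes the model and the welfare formula. Section 3 states the regret bound and the lemma behind it. Section 4 records two extensions, and Section 5 concludes. Appendix A proves the theorems and Appendix B proves the lemmas.

## 2 Encouragement Rules and Social Welfare

### 2.1 Setup

Let $D\in\{0,1\}$ be a treatment, $Y=Y(D)$ a real outcome with potential values $Y(0)$ and $Y(1)$, $X$ a vector of covariates, and $Z$ an instrument. Write $S=(X,Z)$. Setting the instrument to $z$ produces the treatment $D(z)$, and $D=D(Z)$.

**Assumption 1** (Selection and Exclusion)

(i) $D(z)=1\{p(X,z)\ge U\}$, where $p$ takes values in $[0,1]$ and $U\mid X,Z\sim\operatorname{Unif}[0,1]$.

(ii) For $d\in\{0,1\}$, $Y(d)$ is integrable and $E[Y(d)\mid X,Z,U]=E[Y(d)\mid X,U]$.

This is Liu's Assumption 1 after the probability integral transform made in that paper. The function $p$ is the propensity score. An *encouragement rule* $\boldsymbol\alpha$ resets the instrument to $\boldsymbol\alpha(S)$, and its welfare is $W(\boldsymbol\alpha)=E[Y(D(\boldsymbol\alpha(S)))]$.

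### 2.2 Representation and Identification of Welfare

Define
$$\operatorname{MTE}(x,u)=E[Y(1)-Y(0)\mid X=x,U=u]$$
and
$$\mu_Y(x,u)=E[Y(0)\mid X=x]+\int_0^u\operatorname{MTE}(x,v)\,dv,\qquad u\in[0,1].$$

**Theorem 1** (Liu, 2022, Theorem 1). *Under Assumption 1, every encouragement rule satisfies*
$$E[Y(D(\boldsymbol\alpha(S)))\mid S]=\mu_Y(X,p(X,\boldsymbol\alpha(S))).\tag{1}$$
*Consequently,*
$$W(\boldsymbol\alpha)=E[Y]+E\Big[\int_0^1\operatorname{MTE}(X,u)\big(1\{p(X,\boldsymbol\alpha(S))\ge u\}-1\{p(X,Z)\ge u\}\big)\,du\Big].$$

Taking $\boldsymbol\alpha(S)=Z$ in (1) shows that $\mu_Y(x,u)$ is a version of the regression $E[Y\mid X=x,p(X,Z)=u]$. It is the version used in Liu's proof, whose slope in $u$ is the MTE on the whole unit interval.

**Assumption 2** (Point-Identification) For each rule $\boldsymbol\alpha$ considered, $p$ is identified on the support of $(X,\boldsymbol\alpha(S))$, and $\operatorname{MTE}(x,\cdot)$ is identified on the convex hull of the support of $p(X,\boldsymbol\alpha(S))$ given $X=x$.

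Assumption 2 is there to make first-stage estimation possible. The proofs do not otherwise use it.

### 2.3 Binary Encouragement Rules

Fix two manipulations $\alpha_0$ and $\alpha_1$. A *binary rule* is a measurable map $\pi$ from values of $S$ to $\{0,1\}$, and it applies $\alpha_{\pi(S)}$. For $s=(x,z)$, put
$$p_d(s)=p(x,\alpha_d(s)),\qquad \tau(s)=\mu_Y(x,p_1(s))-\mu_Y(x,p_0(s)).$$
Let $Pf$ denote the integral of $f$ against the law of $S$. By (1), the welfare of $\pi$ is
$$W(\pi)=W(\alpha_0)+P(\pi\tau).\tag{2}$$

## 3 Regret Properties of the EWM Rule

The data $A_i=(Y_i,D_i,S_i)$, $i=1,\dots,n$, are i.i.d., and $E_n$ is the sample average. Given estimators $\hat p\in[0,1]$ and $\hat\mu_Y$, define $\hat p_d$ and $\hat\tau$ by substitution. For a class $\Pi$ of binary rules, the feasible EWM rule and the regret are
$$\hat\pi_{\mathrm{FEWM}}\in\operatorname*{arg\,max}_{\pi\in\Pi}E_n[\pi\hat\tau],\qquad R(\pi)=\sup_{\pi'\in\Pi}W(\pi')-W(\pi).$$
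Estimated functions and rules are understood to be jointly measurable in the data and their argument.

A class of binary functions *shatters* a finite set if it realizes every binary pattern on that set. Its VC-dimension is the largest size of a shattered set. Vectors in $\{0,1\}^n$ are viewed as functions on $\{1,\dots,n\}$.

**Assumption 3** (Boundedness and VC-Class)

(i) $|\operatorname{MTE}(x,u)|\le\bar M<\infty$ for all $x$ and $u$.

(ii) $\Pi$ has VC-dimension $V<\infty$.

**Assumption 4** (First-Stage Rates) For some sequences $\psi_n,\phi_n\to\infty$,

(i) $\delta_{p,n}:=E\big[E_n[\,|\hat p_0-p_0|+|\hat p_1-p_1|\,]\big]=O(\psi_n^{-1})$;

(ii) $\delta_{\mu,n}:=E\big[E_n[\sup_{u\in[0,1]}|\hat\mu_Y(X,u)-\mu_Y(X,u)|]\big]=O(\phi_n^{-1})$.

**Theorem 2** (Liu, 2022, Theorem 2, with explicit constants). *Under Assumptions 1–4, for every $n$,*
$$E[R(\hat\pi_{\mathrm{FEWM}})]\le \bar M\delta_{p,n}+2\delta_{\mu,n}+9\bar M\sqrt{V/n}.$$
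*In particular, $E[R(\hat\pi_{\mathrm{FEWM}})]=O(\psi_n^{-1}\vee\phi_n^{-1}\vee n^{-1/2})$.*

*Remark 1.* Liu writes Assumption 4 with a generic $(X,Z)$ and applies it at the sample points. I have made that reading explicit. It allows both stages to use the same data. Evaluating the errors only at an independent draw would not suffice for any proof. For example, let $X$ be continuous, $\tau$ a positive constant, and $\Pi$ the two constant rules. Take $\hat p=p$, and let $\hat\mu_Y$ equal $-\mu_Y$ at the sampled covariates and $\mu_Y$ elsewhere. The error at an independent draw is zero, but the regret equals $\tau$.

The last term in Theorem 2 comes from the following bound on overfitting, which holds however the rule is chosen.

**Lemma 1.** *Let $\Pi$ have VC-dimension at most $V$, let $g$ be a fixed function with $Pg^2<\infty$, and let $\hat\pi\in\Pi$ be any data-dependent rule. Then*
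$$E\big[E_n[\hat\pi g]-P(\hat\pi g)\big]\le 9\sqrt{V\,Pg^2/n}.$$

To see why no logarithm appears, let $h_k$ be the entropy added by the $k$th revealed decision. A union bound pays for the total $\sum_k h_k$, which can be of order $V\log n$. The proof in Appendix B pays only for $\sum_k h_k/\sqrt k$, which is at most of order $\sqrt V$ for every $n$.

## 4 Extensions

### 4.1 Multiple Instruments

Suppose that $Z=(Z_1,Z_{-1})$ and only $Z_1$ is manipulated. The selection and exclusion conditions in Section 4.1 of Liu (2022) amount to Assumption 1 with covariates $(X,Z_{-1})$ and instrument $Z_1$. Theorems 1 and 2 therefore apply once the same substitution is made in the remaining assumptions.

### 4.2 Uniform Deviations

Lemma 1 also yields the usual maximal inequality. For finite $\Pi$, let $\hat\pi$ be the first maximizer of $E_n[\pi g]-P(\pi g)$. Then
$$E\Big[\sup_{\pi\in\Pi}\big(E_n[\pi g]-P(\pi g)\big)\Big]\le 9\sqrt{V\,Pg^2/n}.$$
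Monotone convergence extends this to countable $\Pi$, and replacing $g$ by $-g$ bounds deviations in the other direction.

## 5 Conclusion

The regret rate for EWM encouragement rules follows from counting the decision patterns of the policy class and tracking the entropy of the estimated rule's decisions. Covering numbers are not needed as an intermediate step. I have not tried to optimize the constant.

## Appendix A Proofs

**Proof of Theorem 1.** By Assumption 1(i),
$$Y(D(\boldsymbol\alpha(S)))=Y(0)+(Y(1)-Y(0))\,1\{U\le p(X,\boldsymbol\alpha(S))\}.$$
Condition on $(S,U)$ and apply Assumption 1(ii). Integrating out $U$, which is uniform given $S$, gives (1). For the second formula, subtract the case $\boldsymbol\alpha(S)=Z$ and take expectations. ∎

**Proof of Theorem 2.** Write $\hat\pi=\hat\pi_{\mathrm{FEWM}}$ and fix $\pi\in\Pi$. Since $E_n[(\pi-\hat\pi)\hat\tau]\le0$ and $|\pi-\hat\pi|\le1$,
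$$E_n[\pi\tau]\le E_n[\hat\pi\tau]+E_n|\hat\tau-\tau|.\tag{A.1}$$
By Assumption 3(i), $\mu_Y(x,\cdot)$ is $\bar M$-Lipschitz on $[0,1]$. Hence $|\tau|\le\bar M$ and
$$|\hat\tau(s)-\tau(s)|\le \bar M\sum_{d=0}^1|\hat p_d(s)-p_d(s)|+2\sup_{u\in[0,1]}|\hat\mu_Y(x,u)-\mu_Y(x,u)|.$$
Take expectations in (A.1) and apply Lemma 1 with $g=\tau$:
$$P(\pi\tau)\le E[P(\hat\pi\tau)]+9\bar M\sqrt{V/n}+\bar M\delta_{p,n}+2\delta_{\mu,n}.$$
The right side does not depend on $\pi$. Taking the supremum over $\pi\in\Pi$ and using (2) completes the proof. ∎

## Appendix B Proof of Auxiliary Lemmas

Below, $\|\cdot\|$ is the Euclidean norm and $H$ is Shannon entropy with natural logarithms. The first lemma is a convenient form of the count of Sauer (1972) and Shelah (1972), with its standard proof. The second is the main step.

**Lemma B.1.** *If $\mathcal B\subset\{0,1\}^k$ shatters no set of $V+1$ indices, then*
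$$|\mathcal B|\le\binom{k+V}{V}=\prod_{j=1}^k\Big(1+\frac Vj\Big).$$

*Proof.* If $k=0$ or $V=0$, then $|\mathcal B|\le1$. Otherwise, let $\mathcal B'$ and $\mathcal B''$ consist of the vectors in $\{0,1\}^{k-1}$ having, respectively, at least one and exactly two extensions in $\mathcal B$. The set $\mathcal B'$ shatters no $V+1$ indices. The set $\mathcal B''$ shatters no $V$ indices, since $\mathcal B$ would shatter them together with $k$. By induction on $k$ and Pascal's rule,
$$|\mathcal B|=|\mathcal B'|+|\mathcal B''|\le\binom{k+V-1}{V}+\binom{k+V-2}{V-1}\le\binom{k+V}{V}.\qquad∎$$

**Lemma B.2.** *Let $\varepsilon$ be uniform on $\{-1,1\}^n$, and let $b=b(\varepsilon)$ take values in a subset of $\{0,1\}^n$ of VC-dimension at most $V$. Then, for every $a\in\mathbb R^n$,*
$$E\Big[\sum_{i=1}^n\varepsilon_ia_ib_i\Big]\le4.5\sqrt V\,\|a\|.$$

*Proof.* **Step 1: Ordering.** Pick the indices one at a time, each time taking an unused $i$ for which $b_i$ has the largest conditional entropy given the bits already picked. This order depends only on the law of $b$, so it is nonrandom. Relabel it as $1,\dots,n$ and set $h_k=H(b_k\mid b_1,\dots,b_{k-1})$. By construction and the chain rule,
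$$H(b_i\mid b_1,\dots,b_{k-1})\le h_k\ \text{ for all } i,\qquad H(b_1,\dots,b_k)=\sum_{j\le k}h_j.$$
Let $Q_k$ be conditional expectation given $(b_1,\dots,b_k)$, with $Q_0=E$. The operators $\Delta_k=Q_k-Q_{k-1}$ are mutually orthogonal projections in $L^2$. Put
$$\xi=(a_ib_i)_{i\le n},\qquad q_k=E\|\Delta_k\varepsilon\|^2,\qquad r_k=E\|\Delta_k\xi\|^2.$$

**Step 2: Two entropy inequalities.** Let $G$ be an event of positive probability and $v=E[\varepsilon\mid G]$. By Jensen's inequality on $G$,
$$\Pr(G)\,e^{\|v\|^2}\le E[e^{v^\top\varepsilon}]=\prod_i\cosh v_i\le e^{\|v\|^2/2},$$
so $\|v\|^2\le2\log(1/\Pr(G))$. Average this over the events $G$ that fix the value of $(b_1,\dots,b_k)$. Since $Q_0\varepsilon=0$,
$$\sum_{j\le k}q_j=E\|Q_k\varepsilon\|^2\le2\sum_{j\le k}h_j.\tag{B.1}$$
Next, $-\log t\ge1-t$ implies that the variance of a bit is at most half its entropy. Apply this conditionally and use the greedy order. Since $Q_n\xi=\xi$,
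$$\sum_{j\ge k}r_j=E\|\xi-Q_{k-1}\xi\|^2=\sum_ia_i^2\,E[\operatorname{Var}(b_i\mid b_1,\dots,b_{k-1})]\le\tfrac12\|a\|^2h_k.\tag{B.2}$$

**Step 3: Cauchy–Schwarz.** Let $w_k=\sqrt k-\sqrt{k-1}$ and $T=\sum_{k=1}^nw_kh_k$. The weights are positive and decreasing. By summation by parts, if every partial sum of one sequence is at most that of another, then their $w$-weighted sums are ordered in the same way. Using $1/\sqrt k\le2w_k$ with (B.1), and $\sqrt j=\sum_{k\le j}w_k$ with (B.2),
$$\sum_k\frac{q_k}{\sqrt k}\le2\sum_kw_kq_k\le4T,\qquad \sum_j\sqrt j\,r_j=\sum_kw_k\sum_{j\ge k}r_j\le\tfrac12\|a\|^2T.$$
Because $Q_0\varepsilon=0$ and $Q_n\xi=\xi$, orthogonality and the Cauchy–Schwarz inequality give
$$E[\varepsilon^\top\xi]=\sum_kE[(\Delta_k\varepsilon)^\top\Delta_k\xi]\le\Big(\sum_k\frac{q_k}{\sqrt k}\Big)^{1/2}\Big(\sum_k\sqrt k\,r_k\Big)^{1/2}\le\sqrt2\,\|a\|\,T.$$

It remains to bound $T$. Entropy is at most the logarithm of the number of possible values, so Lemma B.1 gives $\sum_{j\le k}h_j\le\sum_{j\le k}\log(1+V/j)$ for every $k$. As $w_k$ is the length of the interval $[\sqrt{k-1},\sqrt k]$,
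$$T\le\sum_kw_k\log\Big(1+\frac Vk\Big)\le\int_0^\infty\log\Big(1+\frac V{t^2}\Big)dt=2\sqrt V\int_0^\infty\frac{dt}{1+t^2}\le3.15\sqrt V,$$
where the equality follows by rescaling and integrating by parts. Finally, $3.15\sqrt2<4.5$. ∎

**Proof of Lemma 1.** Draw $2n$ i.i.d. observations $A_i^\sigma$, for $i\le n$ and $\sigma\in\{-1,1\}$, and an independent uniform sign vector $\varepsilon$. Compute $\hat\pi$ from the sample $(A_i^{\varepsilon_i})_{i\le n}$. The unused observations $(A_i^{-\varepsilon_i})_{i\le n}$ form an independent sample with the same law. Hence
$$
\begin{aligned}
E\big[E_n[\hat\pi g]-P(\hat\pi g)\big]
&=\frac1nE\Big[\sum_i\big((\hat\pi g)(S_i^{\varepsilon_i})-(\hat\pi g)(S_i^{-\varepsilon_i})\big)\Big]\\
&=\frac1n\sum_{\sigma=\pm1}E\Big[\sum_i\varepsilon_i\,\sigma g(S_i^\sigma)\,\hat\pi(S_i^\sigma)\Big].
\end{aligned}
$$
Fix $\sigma$, and condition on all $2n$ observations and on any independent auxiliary randomness used by $\hat\pi$. Then $a_i=\sigma g(S_i^\sigma)$ is fixed and $b_i=\hat\pi(S_i^\sigma)$ is a function of $\varepsilon$. The vector $b$ lies in $\{(\pi(S_i^\sigma))_{i\le n}:\pi\in\Pi\}$, which has VC-dimension at most $V$. By Lemma B.2 and Jensen's inequality, each of the two expectations in the last line is at most
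$$4.5\sqrt V\,E\|a\|\le4.5\sqrt{V\,n\,Pg^2}.$$
Adding the two bounds and dividing by $n$ proves the lemma. ∎
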